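# The Worst-Case Cost of Uncertain Market Impact for a Risk-Neutral Seller with Supermartingale Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ishitani and Kato stated that a risk-neutral seller never loses when deterministic market impact is replaced by subordinator-driven impact with the same mean. We show that this can fail when the drift depends on the price. Suppose that the unaffected price is a supermartingale and that the coefficients of its logarithm are bounded and Lipschitz with constant $K$. Over all such markets, convex impact functions and noises, the largest ratio of the deterministic value to the noisy value has exact order $\log K/\log\log K$. For the impact function $\zeta^p$ with $p>1$, it is $(\log K)^{1/p+o(1)}$. The examples can be built with constant volatility and Gamma noise with drift. If an arbitrarily small positive expected return is allowed, the largest ratio grows at least like a power of $K$.

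## 1. Introduction and the Model

In [4], Ishitani and Kato derived an execution model in which market impact (MI) is driven by a subordinator, extending the deterministic model of Kato [6]. A main financial conclusion of their sequel is that noise in MI can only benefit a risk-neutral trader [5, Proposition 4.1]. This is true in a Black–Scholes market. We show that it is false in the generality in which it is stated, and we find the sharp replacement for supermartingale prices.

We begin with the model. Fix a horizon $t\in(0,1]$, a number of shares $\varphi>0$ and an initial price $s>0$. Let $B$ be a Brownian motion, $L$ an independent subordinator with drift $\gamma\ge0$ and Lévy measure $\nu$, and $(\mathcal F_r)_r$ their augmented filtration. Write $\|\nu\|_p=(\int z^p\nu(dz))^{1/p}$, and assume
$$\|\nu\|_1+\|\nu\|_2<\infty,\qquad \tilde\gamma:=\mathrm E[L_1]=\gamma+\|\nu\|_1>0. \tag{1.1}$$
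The coefficients $b,\sigma:\mathbb R\to\mathbb R$ satisfy, for some $K>0$,
$$|\sigma(x)-\sigma(y)|+|b(x)-b(y)|\le K|x-y|,\qquad |\sigma(x)|+|b(x)|\le K. \tag{1.2}$$
The MI function is $g(\zeta)=\int_0^\zeta h(\zeta')d\zeta'$, where $h\ge0$ is continuous and non-decreasing. Thus $g$ is convex and $g(\zeta)/\zeta$ is non-decreasing.

Let $\mathcal A_t(\varphi)$ be the set of bounded, adapted, càglàd processes $\zeta\ge0$ with $\int_0^t\zeta_rdr\le\varphi$. Selling at speed $\zeta$ produces the price $S=e^X$, where
$$dX_r=\sigma(X_r)dB_r+b(X_r)dr-g(\zeta_r)dL_r,\qquad X_0=\log s. \tag{1.3}$$
The value for a risk-neutral trader is
$$V=\sup_{\zeta\in\mathcal A_t(\varphi)}\mathrm E\Big[\int_0^t\zeta_rS_r\,dr\Big].$$
Let $\bar V$ be the same quantity with $L_r$ replaced by its mean $\tilde\gamma r$. In the notation of [5], these are $V_t(0,\varphi,s;u_{\rm RN})$ and $\bar V_t(0,\varphi,s;u_{\rm RN})$, and Proposition 4.1 there asserts that $V\ge\bar V$.

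Our main results use the following condition, which also appears in [5, Theorem 3.2(ii)].

**[S]** $\ b(x)+\sigma(x)^2/2\le0$ for all $x\in\mathbb R$.

It says that, without trading, the price is a supermartingale from every starting point. We prove the following.

- Under [S], the largest possible ratio $\bar V/V$ has order $\log K/\log\log K$ as $K\to\infty$.
- Under [S] and for $g(\zeta)=\alpha_0\zeta^p$ with $p>1$, the largest ratio is $(\log K)^{1/p+o(1)}$.
- Under [S], a fixed noise with $\|\nu\|_{1/2}<\infty$ gives a ratio that is bounded uniformly in $b$, $\sigma$ and $g$.
- All three upper bounds fail if the $0$ in [S] is replaced by a positive number.

Section 2 states the upper bounds and discusses earlier work. Section 3 constructs the examples, and Section 4 lists what remains open. The proofs are collected in Section 5.

## 2. Bounds on the Effect of Uncertainty in MI

We measure the frequency of the noise by
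$$\Lambda=t\,\|\nu\|_{1/2}/\tilde\gamma\in[0,\infty].$$
By the Cauchy–Schwarz inequality, $\Lambda$ is at most $t\nu((0,\infty))$, the expected number of jumps. For the Gamma noise $\nu(dz)=\alpha_1z^{-1}e^{-z/\beta_1}dz$ of [5, Section 5], we have $\Lambda\le\pi\alpha_1t$. Set
$$\Gamma=\max\{16,\ \min(Kt,\Lambda)\}.$$

**Theorem 2.1.** *Assume [S]. There is an absolute constant $C$ for which the following hold.*

(i) *For every MI function $g$,*
$$\bar V\le C\,\frac{\log\Gamma}{\log\log\Gamma}\,V.$$

(ii) *If $p>1$ and $g(\varepsilon\zeta)\le\varepsilon^pg(\zeta)$ for all $\varepsilon\in[0,1]$ and $\zeta\ge0$, then*
$$\bar V\le C(\log\Gamma)^{1/p}\,V.$$

In the proof, the trader facing noise imitates, at reduced speed, a simulated trader facing deterministic MI. After each jump she advances the simulation until its log-price has fallen by the size of the jump. The main task is to bound the proceeds lost in the skipped intervals.

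**Remark 2.2.**

(i) The argument in [5, Section 7.3] applies the Jensen inequality to the impact of each trade on its own execution price. The resulting sum still contains the prices $S^n_l$ of the deterministic model, and its final comparison with the noisy value is not justified.

(ii) For constant $b$ and $\sigma$, the inequality $V\ge\bar V$ is correct. Deterministic strategies then suffice for $\bar V$ [6, Proposition 5.1], and for these the Jensen inequality applies directly to $\mathrm E[S_r]$. The Black–Scholes examples of [5] are therefore unaffected.

**Remark 2.3.** The closest later work that we know is [7, Section 5.3], which solves the Gamma example of [5] for small holdings, again with constant coefficients. In option pricing, comparisons between models with and without jumps rest on convexity of the value function [1, 2, 3]. No such convexity is assumed here, and we know of no earlier quantitative substitute in this model.

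Two ingredients of our proof are classical in other settings. Deleting intervals attached to Poisson points is Mandelbrot's random cutout construction [9]. Sorting quantities into geometric classes is a standard device for online algorithms; see, for example, [8].

## 3. Examples

Throughout this section, $L^0$ is a fixed subordinator satisfying (1.1), with drift $\gamma_0>0$, Lévy measure $\nu^0\neq0$ and mean $\tilde\gamma_0$. The Gamma noises with drift in [5, Section 5] are of this kind. Fix $z_0\in(0,1]$ such that
$$n_0:=\nu^0([z_0,\infty))>0.$$
We take $s=1$. The general case follows by translating $b$.

### 3.1. Nested Support Levels & Non-positive Returns

Let the volatility be any fixed constant $\sigma\ge0$. We construct a market that declines at a constant rate except on a nested family of thin intervals, where the decline is slower.

Take an integer $N\ge4$, an even integer $M\ge4$, a number $R\ge1$ and an MI function $g$. Put $m_k=M^{-k}$ and $\ell_k=g(m_k)$. We require:

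**[G]** $\ \frac12\le\ell_0\le1$, and for $1\le k\le N$ we have $0<NM\ell_k\le\ell_{k-1}$ and $g(Rm_k)\le N\ell_k$.

This implies $\ell_k\le N^{-k}m_k$ and, by convexity, $R\le N$.

The *cell* of generation $0$ is $[-\ell_0,0]$. A cell $[a,a+\ell_k]$ of generation $k<N$ has the $M$ children
$$[a+(i-1)\ell_{k+1},\ a+i\ell_{k+1}],\qquad i=1,\dots,M,$$
all of which lie in its lowest quarter. A child is called *upper* if $i>M/2$. Let $\mathcal U_k$ be the set of the $M^k/2$ upper cells of generation $k$.

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that is supported in $(1/4,1)$ and equals $1$ on $[1/2,3/4]$. For a cell $I=[a,a+\ell_k]$, put $\chi_I(x)=\chi((x-a)/\ell_k)$. These functions have pairwise disjoint supports. Define
$$\beta=1-\sum_{k=1}^N\sum_{I\in\mathcal U_k}(1-N\ell_k)\chi_I,\qquad \delta=\ell_N^3,\qquad b=-\beta/\delta,\qquad L_r=L^0_{r/\delta}. \tag{3.1}$$
Then $N\ell_N\le\beta\le1$. On the *shelf* $[a+\ell_k/2,\,a+3\ell_k/4]$ of a cell in $\mathcal U_k$, we have $\beta=N\ell_k$.

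**Proposition 3.1.** *There are constants $C$ and $N_0$, depending only on $L^0$, $\sigma$ and $t$, with the following property. If [G] holds with $N\ge N_0$, then the market (3.1) satisfies [S], it satisfies (1.2) for every $K\ge\ell_N^{-5}$, and*
$$V\le C\delta,\qquad \bar V\ge R\delta/C\qquad\text{for all }\varphi\ge R\delta.$$

The mechanism is as follows. With deterministic MI, the trader can sell at speed $Rm_k$ on a shelf without shortening her stay by more than a constant factor. With noise, selling at speed $jm_k$ exposes her to jumps over a number of neighbouring cells of order $j$. She then loses all the shelves inside those cells, and this offsets the gain from selling faster.

Suitable choices of $g$, $M$ and $R$ give the following theorem.

**Theorem 3.2.** *Fix $L^0$, $t$ and a constant volatility $\sigma\ge0$.*

(i) *For all large $K$ there are an MI function $g$, a smooth $b$ satisfying (1.2) and [S], a noise $L_r=L^0_{r/\delta}$ with $\delta\ge1/K$, and a number $\varphi_K>0$ such that*
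$$\bar V\ge\frac{\varphi_K}{C},\qquad V\le C\,\frac{\log\log K}{\log K}\,\varphi_K\qquad\text{for all }\varphi\ge\varphi_K.$$
*The constant $C$ does not depend on $K$, and $\varphi_K\to0$ as $K\to\infty$.*

(ii) *For fixed $\alpha_0>0$ and $p>1$, the same holds with $g(\zeta)=\alpha_0\zeta^p$ and with the factor $\log\log K/\log K$ raised to the power $1/p$.*

When $\varphi=\varphi_K$, the trader recovers a fixed fraction of the initial value of her shares under deterministic MI, and a vanishing fraction under noise. Theorems 2.1 and 3.2 together give our main result.

**Corollary 3.3.** *Fix $t$, $\varphi$ and $s$. Let $\rho(K)$ be the supremum of $\bar V/V$ over all $g,L,b,\sigma$ satisfying (1.1), (1.2) and [S]. Let $\rho_p(K)$ be the same supremum for the fixed function $g(\zeta)=\alpha_0\zeta^p$, where $\alpha_0>0$ and $p>1$. There are $c,C>0$ such that, for large $K$,*
$$c\,\frac{\log K}{\log\log K}\le\rho(K)\le C\,\frac{\log K}{\log\log K},$$
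$$c\Big(\frac{\log K}{\log\log K}\Big)^{1/p}\le\rho_p(K)\le C(\log K)^{1/p}.$$

**Remark 3.4.**

(i) The total MI cost used in [5] is $-\log(V/\varphi s)$. Under [S] and for $g(\zeta)=\alpha_0\zeta^p$ with $p>1$, the largest increase in this cost that noise can cause is $(1/p+o(1))\log\log K$.

(ii) If $\|\nu^0\|_{1/2}<\infty$, as for Gamma noise, then $\Lambda=O(K)$ in Theorem 3.2. Hence the dependence on $\Lambda$ in Theorem 2.1(i) is also optimal.

### 3.2. Log-Quadratic Impact & Small Positive Returns

The next theorem shows that [S] cannot be relaxed to a small positive bound on the expected return.

**Theorem 3.5.** *Let $g(\zeta)=\alpha_0\zeta^2$ with $\alpha_0>0$, and let $\sigma=0$. Fix $L^0$, $t$, $\varphi$ and $\mu_0\in(0,1]$.*

(i) *If $\nu^0$ has infinite mass and $L=L^0$, then $\bar V/V$ is unbounded as $b$ ranges over the bounded Lipschitz functions with $b\le\mu_0$.*

(ii) *There is $c>0$ such that, for all large $K$, some $b\le\mu_0$ satisfying (1.2) and some noise $L_r=\delta L^0_{r/\delta}$ give $\bar V\ge cK^{1/6}V$.*

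Part (i) applies to the MI function and the Gamma noises of the numerical experiments in [5, Section 5.2]. Only the unaffected price dynamics are changed.

## 4. Concluding Remarks

Replacing uncertain MI by its mean can overstate a risk-neutral trader's optimal proceeds by an arbitrarily large factor. For supermartingale prices this factor grows very slowly with $K$, and we have found its exact order over the class of convex MI functions. Our examples are worst cases and are not meant as calibrated markets.

Two questions remain open. For a fixed power function, the bounds in Corollary 3.3 determine the exponent of $\log K$ but differ by a factor $(\log\log K)^{1/p}$. Without [S], we have not determined the order of the worst ratio, and we do not claim that the exponent $1/6$ is optimal.

## 5. Proofs

We start with two lemmas of a standard kind. The first allows strategies to use additional randomness.

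Let $(\mathcal G_r)_r$ be a filtration, on any probability space, with respect to which a copy of $(B,L)$ is a Lévy process. For a $\mathcal G$-predictable process $\zeta$ with values in $[0,a]$, put $J(\zeta)=\mathrm E\int_0^t\zeta_rS_rdr$. Let $L^{(n)}$ be $L$ with its jumps of size at most $1/n$ removed. Define $J_n(\zeta)$ like $J(\zeta)$, with $L^{(n)}$ in place of $L$.

**Lemma 5.1.**

(i) *We have $|J(\zeta)-J_n(\zeta)|\le\omega_n$, where $\omega_n\to0$ and $\omega_n$ depends on $\zeta$ and $\mathcal G$ only through $a$.*

(ii) *If $\int_0^t\zeta_rdr\le\varphi$, then $J(\zeta)\le V$.*

(iii) *Strategies adapted to $B$ suffice in the definition of $\bar V$.*

*Proof.* Let $X,X'$ solve (1.3) with cumulative impact terms $\Pi,\Pi'\ge0$. The Gronwall inequality gives
$$\sup_r\mathrm E|X_r-X'_r|^2\le C\sup_r\mathrm E|\Pi_r-\Pi'_r|^2.$$
Also $|S-S'|\le(S+S')|X-X'|$, and $S_r,S'_r$ are bounded in $L^2$ because $b$ and $\sigma$ are bounded. For predictable $f$,
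$$\mathrm E\Big(\int_0^t|f_r|\,dL_r\Big)^2\le2(\tilde\gamma^2+\|\nu\|_2^2)\,\mathrm E\int_0^tf_r^2\,dr.$$
Applied to the subordinator $L-L^{(n)}$, these estimates prove (i). They also show that $J$ is continuous in $L^2(dr\,dP)$ on processes bounded by $a$.

For (ii), let $\Delta=t/m$ and set $\zeta^m=0$ on $[0,\Delta]$. On each later interval $(j\Delta,(j+1)\Delta]$, let $\zeta^m$ be the average of $\zeta$ over the preceding interval, rounded down to a multiple of $1/m$. Then $\int_0^t\zeta_r^mdr\le\varphi$ and $J(\zeta^m)\to J(\zeta)$.

Let $X^{x,v}$ solve (1.3) from $x$ with constant speed $v$. Define $f_m=0$ and
$$f_j(\psi,x)=\max_v\ \mathrm E\Big[\int_0^\Delta ve^{X^{x,v}_r}dr+f_{j+1}(\psi-v\Delta,X_\Delta^{x,v})\Big],$$
where $v$ ranges over the finitely many multiples of $1/m$ in $[0,\min(a,\psi/\Delta)]$. Backward induction gives $J(\zeta^m)\le f_0(\varphi,\log s)$. The smallest maximizers are Borel functions. They define a feedback strategy in $\mathcal A_t(\varphi)$ that attains $f_0(\varphi,\log s)$, which proves (ii).

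When $L_r=\tilde\gamma r$, this feedback strategy is adapted to $B$. This proves (iii). ∎

**Lemma 5.2.** *Let $F\in C^2(\mathbb R)$ be non-negative and non-decreasing, and let $c\ge0$. Suppose that, for all $x\in\mathbb R$ and $\zeta\ge0$,*
$$\zeta e^x+\tfrac12\sigma(x)^2F''(x)+(b(x)-\gamma g(\zeta))F'(x)-\int\{F(x)-F(x-g(\zeta)z)\}\nu(dz)\le c.$$
*Then $V\le F(\log s)+ct$.*

*Proof.* By Itô's formula, $F(X_r)+\int_0^r\zeta_uS_udu+c(t-r)$ is a non-negative local supermartingale for every admissible $\zeta$. It is therefore a supermartingale. ∎

### 5.1. Proof of Theorem 2.1

Replacing $(g,L)$ by $(\tilde\gamma g,L/\tilde\gamma)$ changes none of $V$, $\bar V$ and $\Lambda$. We may thus assume $\tilde\gamma=1$, so that $\gamma\le1$ and $\|\nu\|_1\le1$.

Fix $\bar\zeta\in\mathcal A_t(\varphi)$ adapted to $B$, and let $\bar S=e^{\bar X}$ be its price under deterministic MI. Write
$$\langle f\rangle=\mathrm E\int_0^tf_u\bar S_u\,du,\qquad \mathrm E_r=\mathrm E[\,\cdot\mid\mathcal F_r].$$
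By Lemma 5.1(iii), it suffices to bound $\langle\bar\zeta\rangle$ in terms of $V$.

A *substrategy* is a process $\xi$ with $0\le\xi\le\bar\zeta$ that is predictable for the filtration of $B$. For such $\xi$ and a $\sigma$-finite measure $\tilde\nu$ on $(0,\infty)$, put
$$\tau(r,y)=\inf\{u\in[r,t]:\bar X_u\le\bar X_r-y\}\wedge t,$$
$$H_u(\xi,\tilde\nu)=\int_0^u\!\!\int 1_{\{u<\tau(r,\,g(\xi_r)z)\}}\,\tilde\nu(dz)\,dr.$$
For $u<t$, the event in the integrand is $\{\min_{[r,u]}\bar X>\bar X_r-g(\xi_r)z\}$. Hence $H(\xi,\tilde\nu)$ is predictable for the filtration of $B$. Times $r$ with $\xi_r=0$ contribute nothing, so $H$ is additive over substrategies with disjoint supports.

**Lemma 5.3.** *Every substrategy $\xi$ satisfies $V\ge\langle\xi e^{-H(\xi,\nu)}\rangle$.*

*Proof.* Extend $(B,L)$ to $[0,\infty)$, and set $\xi_r=0$ and $\tau(r,y)=r$ for $r>t$. Fix $n$ and put $\tau_0=0$. Recursively, let $T_j$ be the first jump time of $L^{(n)}$ strictly after $\tau_{j-1}$, and let
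$$\tau_j=\tau\big(T_j,\ g(\xi_{T_j})\Delta L_{T_j}\big).$$
These are stopping times. The set $\mathcal K=[0,\infty)\setminus\bigcup_j(T_j,\tau_j]$ is predictable and contains $(t,\infty)$. Define
$$Q_u=\int_0^u1_{\mathcal K}(r)dr,\qquad \theta_r=\inf\{u:Q_u>r\}\le r+t,$$
$$\mathcal G_r=\mathcal F_{\theta_r},\qquad (B'_r,L'_r)=\int_0^{\theta_r}1_{\mathcal K}\,d(B,L).$$

Let $\Psi$ be the characteristic exponent of $(B,L)$, so that $\mathrm Ee^{i\lambda\cdot(B_u,L_u)}=e^{u\Psi(\lambda)}$. For $\lambda\in\mathbb R^2$, the process
$$\exp\Big(i\lambda\cdot\int_0^u1_{\mathcal K}\,d(B,L)-\Psi(\lambda)Q_u\Big)$$
is a local martingale that is bounded on bounded time intervals. Since $Q_{\theta_r}=r$, optional stopping shows that $(B',L')$ is a $\mathcal G$-Lévy process with the law of $(B,L)$.

Put $\zeta_r=\xi_{\theta_{r-}}$, with $\theta_{0-}=0$. This process is $\mathcal G$-predictable. Indeed, this is clear for left-continuous $\xi$ and follows in general by a monotone class argument. It is bounded by $\sup\bar\zeta$, and $\int_0^t\zeta_rdr\le\varphi$. Let $X$ solve (1.3) with this speed and with the noises $B'$ and $L'^{(n)}$.

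For $r<Q_t$ we have $\theta_r<t$, and we put $Y_r=\bar X_{\theta_r}$. Over each deleted interval with $\tau_j<t$, the continuous process $\bar X$ falls by exactly $g(\xi_{T_j})\Delta L_{T_j}$. The $T_j$ are precisely the jump times of $L^{(n)}$ that lie in $\mathcal K$. Therefore, on $[0,Q_t)$,
$$dY_r=\sigma(Y_r)dB'_r+b(Y_r)dr-g(\zeta_r)dL'^{(n)}_r-\{g(\bar\zeta_{\theta_r})-\gamma g(\xi_{\theta_r})\}dr.$$
The expression in braces is non-negative, and $Y-X$ has no jumps. Itô's formula for $((Y-X)^+)^2$ and the Gronwall inequality give $Y\le X$ on $[0,Q_t)$. Since $Q_t\le t$,
$$J_n(\zeta)\ge\mathrm E\int_0^{Q_t}\zeta_re^{Y_r}dr=\langle\xi1_{\mathcal K}\rangle.$$

Conditionally on $B$, the number of jumps $(r,z)$ of $L$ with $r<u<\tau(r,g(\xi_r)z)$ is Poisson with mean $H_u(\xi,\nu)$. If this number is zero and $u$ is not one of the $\tau_j$, then $u\in\mathcal K$. Hence $\langle\xi1_{\mathcal K}\rangle\ge\langle\xi e^{-H(\xi,\nu)}\rangle$. By Lemma 5.1,
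$$V\ge\langle\xi e^{-H(\xi,\nu)}\rangle-\omega_n,$$
and we let $n\to\infty$. ∎

Next we record the consequences of [S]. Under this condition, the non-negative processes
$$\bar S_u,\qquad \bar S_u+\int_0^ug(\bar\zeta_r)\bar S_rdr,\qquad \Big(\varphi-\int_0^u\bar\zeta_rdr\Big)\bar S_u+\int_0^u\bar\zeta_r\bar S_rdr$$
are supermartingales. It follows that
$$\mathrm E_r\int_r^t\bar S_udu\le t\bar S_r,\qquad\langle g(\bar\zeta)\rangle\le s,\qquad\langle\bar\zeta\rangle\le s\varphi. \tag{5.1}$$
If $y\ge0$ is $\mathcal F_r$-measurable, then $\bar S_{\tau(r,y)}\ge e^{-y}\bar S_r$. Optional stopping therefore gives
$$\mathrm E_r\int_r^{\tau(r,y)}g(\bar\zeta_u)\bar S_u\,du\le y\bar S_r. \tag{5.2}$$

We now choose the parameters. In both parts of the theorem, $\kappa=1/(4n+40)$.

- For (i), let $n$ be the least positive integer with $(4n+40)^n\ge\Gamma$, and put $q=1/\kappa$ and $\varepsilon=\kappa$.
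- For (ii), let $n=\lceil\log_2\Gamma\rceil$, and put $q=2$ and $\varepsilon=\kappa^{1/p}$.

In both cases $q\ge2$ and $q^n\ge\Gamma$. In (i), we have $n\le\lceil2\log\Gamma/\log\log\Gamma\rceil$, because every $x\ge2\log\Gamma/\log\log\Gamma$ satisfies $x\ge\sqrt{\log\Gamma}$ and hence $x\log x\ge\log\Gamma$. Both parts of the theorem thus follow from
$$\langle\bar\zeta\rangle\le22\,V/\varepsilon. \tag{5.3}$$

Let $t_0=\min(t,1/K)$. Let $v_0>0$ be the largest speed with $v_0t_0\le\varphi$ and $g(v_0)t_0\le1$, and put $v_i=v_0q^i$ for $i\in\mathbb Z$. A time $u$ has *class* $i(u)=i$ if $v_i\le\bar\zeta_u<v_{i+1}$.

Define a substrategy $\xi$ and constants $\lambda_i$ as follows. Set $\xi=0$ where $\bar\zeta=0$. On class $i$, set
$$\text{(i)}\quad\xi=\varepsilon\bar\zeta,\quad\lambda_i=\frac{g(v_i)}{v_i};\qquad\qquad\text{(ii)}\quad\xi=\varepsilon v_i,\quad\lambda_i=\frac{g(\varepsilon v_i)}{\varepsilon v_i}.$$
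The sequence $(\lambda_i)$ is non-decreasing, and on class $i$,
$$g(\xi)\le\lambda_i\xi\le\kappa g(\bar\zeta),\qquad\varepsilon v_i\le\xi\le\varepsilon v_{i+1},\qquad\xi\ge\varepsilon\bar\zeta/2. \tag{5.4}$$
In (i), the first chain holds because $\xi\le v_i\le\bar\zeta$ and $g(\zeta)/\zeta$ is non-decreasing. In (ii), it holds because $g(\varepsilon v_i)\le\varepsilon^pg(v_i)$.

We claim that, for $z>0$ and on $\{\bar\zeta_r>0\}$,
$$\mathrm E_r\int_r^{\tau(r,\,g(\xi_r)z)}\xi_u\bar S_u1_{\{i(u)\ge i(r)\}}du\le\kappa z\,\xi_r\bar S_r. \tag{5.5}$$
If $g(\xi_r)=0$, the left side vanishes. Otherwise $\lambda_{i(r)}>0$, and (5.4) gives $\xi_u\le\kappa g(\bar\zeta_u)/\lambda_{i(r)}$ whenever $i(u)\ge i(r)$. By (5.2), the left side is then at most $\kappa zg(\xi_r)\bar S_r/\lambda_{i(r)}$. Using (5.4) once more gives (5.5).

Estimate (5.5) controls the damage that a jump does to later sales in the same or a faster class. To control the damage to slower classes, we convert it into a pathwise bound.

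**Lemma 5.4.** *Suppose that $\int z\,\tilde\nu(dz)\le2$. Let $\xi^i$ equal $\xi$ on class $i$ and $0$ elsewhere, and put*
$$\eta^i=\xi^i1_{\{H(\xi^i,\tilde\nu)\le4\kappa\}}.$$
*Then $\langle\eta^i\rangle\ge\langle\xi^i\rangle/2$, and $H_u(\eta^i,\tilde\nu)\le4\kappa$ for every $u$.*

*Proof.* The Fubini theorem and (5.5) give
$$\langle\xi^iH(\xi^i,\tilde\nu)\rangle=\mathrm E\int_0^t\!\!\int\!\!\int_r^{\tau(r,\,g(\xi^i_r)z)}\xi^i_u\bar S_u\,du\,\tilde\nu(dz)\,dr\le2\kappa\langle\xi^i\rangle.$$
The first assertion follows from the Markov inequality.

For the second, fix a path and a time $u$. The set $\{r\le u:H_r(\xi^i,\tilde\nu)\le4\kappa\}$ contains $0$. Choose a non-decreasing sequence $(r_m)$ in this set that converges to its supremum $r^*$.

Since $u<\tau(r,y)$ implies $r_m<\tau(r,y)$, the times $r\le r_m$ contribute at most $H_{r_m}(\xi^i,\tilde\nu)\le4\kappa$ to $H_u(\eta^i,\tilde\nu)$. The times in $(r^*,u]$ contribute nothing, because $\eta^i$ vanishes there. Monotone convergence finishes the proof. ∎

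Since $q^n\ge\min(Kt,\Lambda)$, at least one of the following two cases occurs.

*Case 1: $Kt\le q^n$.* Apply Lemma 5.4 with $\tilde\nu=\nu$, and put $\eta=\sum_{i=-n}^{-1}\eta^i$. Then $H(\eta,\nu)\le4\kappa n\le1$. Lemma 5.3 and (5.4) give
$$V\ge\frac{\langle\eta\rangle}{e}\ge\frac{\varepsilon}{4e}\big\langle\bar\zeta1_{\{v_{-n}\le\bar\zeta<v_0\}}\big\rangle.$$

By (5.1), speeds below $v_{-n}$ contribute at most $stv_{-n}\le sv_0t_0$ to $\langle\bar\zeta\rangle$. Speeds of at least $v_0$ also contribute at most $sv_0t_0$. If $v_0t_0=\varphi$, this is the last bound in (5.1). Otherwise $g(v_0)t_0=1$, so these speeds satisfy $\bar\zeta\le v_0t_0g(\bar\zeta)$, and the second bound in (5.1) applies.

Finally, consider selling at constant speed $v_0$ on $[0,t_0]$ in the noisy model. Then $\mathrm E[X_r]\ge\log s-2r/t_0$ for $r\le t_0$, and the Jensen inequality gives
$$V\ge\tfrac12(1-e^{-2})sv_0t_0\ge\tfrac25sv_0t_0.$$
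Adding the three contributions, we obtain $\langle\bar\zeta\rangle\le(5+4e/\varepsilon)V$, which implies (5.3).

*Case 2: $\Lambda\le q^n$.* Put $w(z)=1+\sqrt{t/(zq^n)}$ and $\tilde\nu=w\nu$. Then
$$\int z\,\tilde\nu(dz)\le1+\sqrt{\Lambda/q^n}\le2.$$
Apply Lemma 5.4 and put $\eta=\sum_{i\in\mathbb Z}\eta^i$, so that $\langle\eta\rangle\ge\langle\xi\rangle/2$.

For a time $u$ with $\bar\zeta_u>0$, call a pair $(r,z)$ *critical* if
$$j:=i(r)-i(u)\ge1\quad\text{and}\quad z<8tq^{1-j}.$$
Such a pair satisfies $1/w(z)\le\min\{1,\sqrt{8q^{n+1-j}}\}$. By the pathwise bound of Lemma 5.4, applied to each class $i(u)+j$, the critical pairs contribute at most
$$4\kappa\sum_{j\ge1}\min\big\{1,\sqrt{8q^{n+1-j}}\big\}\le4\kappa\Big(n+\frac{\sqrt8}{1-2^{-1/2}}\Big)\le4\kappa(n+10)=1$$
to $H_u(\eta,\nu)$. Hence $H_u(\eta,\nu)\le1+H'_u$, where $H'_u$ is the contribution of the non-critical pairs to $H_u(\xi,\nu)$.

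We estimate $\langle\xi H'\rangle$ by the Fubini theorem, as in Lemma 5.4. By (5.5), the pairs with $j\le0$ contribute at most $\kappa\langle\xi\rangle$. For the pairs with $j\ge1$ and $z\ge8tq^{1-j}$, (5.4) gives
$$\xi_u\le q^{1-j}\xi_r\le\frac{z\,\xi_r}{8t}.$$
By the first bound in (5.1), these pairs contribute at most $\langle\xi\rangle/8$. Thus $\langle\xi H'\rangle\le\langle\xi\rangle/4$.

Lemma 5.3 and the inequality $e^{-x}\ge1-x$ now yield
$$V\ge\frac{\langle\eta\rangle-\langle\xi H'\rangle}{e}\ge\frac{\langle\xi\rangle}{4e}\ge\frac{\varepsilon}{8e}\langle\bar\zeta\rangle.$$
Since $8e<22$, this proves (5.3) and the theorem. ∎

### 5.2. Proof of Proposition 3.1

We have $\ell_N^{-2}\le-b\le\ell_N^{-3}$ and $|b'|\le\|\chi'\|_\infty\ell_N^{-4}$. Since $\ell_N\le N^{-N}$, conditions [S] and (1.2) hold as stated for large $N$.

*The upper bound for $V$.* Let $G_1$ and $G_2$ vanish on $(-\infty,-1]$ and satisfy
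$$G_1'=\sum_{k=1}^N\sum_{I\in\mathcal U_k}\frac{m_k}{N\ell_k}\chi_I,\qquad G_2'=\sum_{I\text{ of generation }N}\frac{m_N}{\ell_N}\chi_I.$$
Put $G(x)=e^x+G_1(x)+G_2(x)$. Since $1/4\le\int\chi\le1$, we have $G(0)\le3$. Also, $G_2$ increases by at least $M^{N-k}m_N/4=m_k/4$ across each cell of generation $k$.

The function $|G_1''|+|G_2''|$ vanishes outside $[-1,0]$ and is at most $2\|\chi'\|_\infty m_N/\ell_N^2$. As $\delta=\ell_N^3$, we have $\frac12\delta\sigma^2|G''(x)|\le\frac14m_Ne^x$ for large $N$. Set
$$A=\max\Big\{\frac{16}{z_0},\ \frac{16}{n_0z_0},\ \frac2{\gamma_0}\Big\},\qquad D(x,\zeta)=\int\{G(x)-G(x-g(\zeta)z)\}\nu^0(dz)\ge0.$$

The noise $L$ has drift $\gamma_0/\delta$ and Lévy measure $\nu^0/\delta$. Lemma 5.2, with $F=A\delta G$ and $c=0$, therefore gives $V\le3A\delta$ once we show that
$$\Big(\frac\zeta A+\frac{m_N}4\Big)e^x\le(\beta(x)+\gamma_0g(\zeta))G'(x)+D(x,\zeta). \tag{5.6}$$

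Suppose first that $\beta(x)\ge1/2$. Convexity and $g(1)\ge1/2$ give $\zeta\le1+2g(\zeta)$. Together with $G'(x)\ge e^x$, this proves (5.6).

Suppose next that $\beta(x)<1/2$. Then $\chi_I(x)>1/2$ for some $k$ and some $I\in\mathcal U_k$. Consequently $e^x\le1$, $\beta(x)\ge N\ell_k$ and $G'(x)\ge m_k/(2N\ell_k)$. It suffices to show that
$$\frac\zeta A\le\frac{m_k}4+\frac{\gamma_0m_k}{2N\ell_k}g(\zeta)+D(x,\zeta). \tag{5.7}$$
We distinguish three ranges of speeds.

(a) If $\zeta\le4m_k/z_0$, the first term on the right is at least $\zeta/A$.

(b) If $\zeta\ge m_{k-1}$, convexity and [G] give
$$g(\zeta)\ge\zeta\ell_{k-1}/m_{k-1}\ge\zeta N\ell_k/m_k.$$
The second term is then at least $\gamma_0\zeta/2\ge\zeta/A$.

(c) If $4m_k/z_0<\zeta<m_{k-1}$, let $j=\lfloor z_0\zeta/(2m_k)\rfloor$. Then $2\le j\le M/2$ and $j\ge z_0\zeta/(4m_k)$. For $z\ge z_0$,
$$g(\zeta)z\ge z_0\zeta\ell_k/m_k\ge2j\ell_k\ge(j+1)\ell_k.$$
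Since $I$ is an upper cell, it has $j$ siblings immediately below it, and they all lie in $[x-g(\zeta)z,x]$. Hence
$$D(x,\zeta)\ge n_0jm_k/4\ge n_0z_0\zeta/16\ge\zeta/A.$$

This proves (5.7), and so $V\le3A\delta$.

*The lower bound for $\bar V$.* Define the feedback speed
$$v(x)=\sum_{k=1}^N\sum_{I\in\mathcal U_k}Rm_k\chi_I(x).$$
Let $Z$ solve the following equation, whose coefficients are Lipschitz:
$$dZ_r=\sigma\,dB_r-\delta^{-1}\{\beta(Z_r)+\tilde\gamma_0g(v(Z_r))\}dr,\qquad Z_0=0.$$
Put
$$T=\inf\Big\{r:\int_0^rv(Z_u)du\ge R\delta\Big\}\wedge t,\qquad U=\int_0^Tv(Z_u)du.$$
The strategy $v(Z_r)1_{[0,T]}(r)$ is admissible when $\varphi\ge R\delta$. It sells only at log-prices in $[-1,0]$, so $\bar V\ge\mathrm E[U]/e$. If $P(T<t)\ge1/4$, then $\mathrm E[U]\ge R\delta/4$ and we are done.

Assume that $P(T<t)<1/4$. For large $N$,
$$Z_t\le\sigma B_t-t\ell_N^{-2}\le\sigma B_t-1,$$
and hence $P(Z_T>-1)\le3/4$. Let $G_3$ vanish on $(-\infty,-1]$ and satisfy
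$$G_3'(x)=\sum_{k=1}^N\ \sum_{[a,a+\ell_k]\in\mathcal U_k}\frac{m_k}{N\ell_k}\,\chi\Big(\frac{4(x-a)}{\ell_k}-2\Big).$$
Then $G_3'$ is supported in the shelves, and
$$\max G_3=G_3(0)\ge\sum_{k=1}^N\frac{M^k}2\cdot\frac{m_k}{16N}=\frac1{32}.$$

On a shelf of generation $k$, we have $\beta=N\ell_k$, $v=Rm_k$ and $g(v)\le N\ell_k$. For large $N$ we also have $\frac12\delta\sigma^2|G_3''|\le m_N$. Therefore, on all of $\mathbb R$,
$$(\beta+\tilde\gamma_0g(v))G_3'+\tfrac12\delta\sigma^2|G_3''|\le(2+\tilde\gamma_0)\,v/R.$$
Itô's formula now gives
$$\frac1{128}\le G_3(0)-\mathrm E[G_3(Z_T)]\le\frac{2+\tilde\gamma_0}{R\delta}\,\mathrm E[U].$$
This proves $\bar V\ge R\delta/C$. ∎

### 5.3. Proofs of Theorem 3.2 and Corollary 3.3

For Theorem 3.2(i), let $M=2N$ and $R=N/2$, and write $m_k=M^{-k}$ for all $k\in\mathbb Z$. Set $h=m_k$ on $[m_k/2,\,m_{k-1}/4]$, interpolate linearly between these intervals, and put $h(0)=0$. Then $h$ is continuous and non-decreasing, and $g(M\zeta)=M^2g(\zeta)$. Since $Rm_k=m_{k-1}/4$, we obtain
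$$\tfrac12m_k^2\le\ell_k\le m_k^2,\qquad\ell_{k-1}=M^2\ell_k\ge NM\ell_k,\qquad g(Rm_k)\le Rm_k^2\le N\ell_k.$$
Thus [G] holds.

For (ii), absorb $\alpha_0$ into $L^0$, so that $g(\zeta)=\zeta^p$. Let $M=2\lceil N^{1/(p-1)}\rceil$ and $R=N^{1/p}$. Then
$$\ell_0=1,\qquad \ell_{k-1}=M^p\ell_k\ge NM\ell_k,\qquad g(Rm_k)=N\ell_k,$$
so [G] holds again.

In both cases $\log(1/\ell_N)\le C'N\log N$, with $C'$ independent of $N$. For a small enough $c>0$ and all large $K$, the choice $N=\lfloor c\log K/\log\log K\rfloor$ therefore gives $\ell_N^{-5}\le K$. Proposition 3.1 proves Theorem 3.2 with $\varphi_K=R\delta\le N^{1-3N}$.

The lower bounds in Corollary 3.3 follow because $\varphi_K\le\varphi$ for large $K$. The upper bounds follow from Theorem 2.1, since $\Gamma\le K$ for $K\ge16$ and $\log x/\log\log x$ is increasing on $[16,\infty)$. ∎

### 5.4. Proof of Theorem 3.5

Absorb $\alpha_0$ into $L^0$, so that $g(\zeta)=\zeta^2$. In both parts, $L$ has drift $\gamma_0$ and mean $\tilde\gamma_0$. Suppose that $a,z_1\in(0,1]$ satisfy
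$$\nu([z_1,\infty))\ge a^{-2}. \tag{5.8}$$
Put $y=a^2z_1/3$ and
$$b(x)=\mu_0-(\mu_0+a^{-2})\min(|x|/y,1).$$
Then $b\le\mu_0$, and (1.2) holds with $K=6a^{-4}/z_1$. Under deterministic MI, selling at speed $\sqrt{\mu_0/\tilde\gamma_0}$ keeps the log-price at $0$. Hence
$$\bar V\ge\min\big\{\varphi,\ t\sqrt{\mu_0/\tilde\gamma_0}\big\}. \tag{5.9}$$

Let $A=\max(1,1/\gamma_0)$. Let $\Theta$ be smooth and non-decreasing, equal to $0$ on $(-\infty,-2y]$ and to $1$ on $[-y,\infty)$. We check the hypothesis of Lemma 5.2 for
$$F(x)=Aae^x+ea\,\Theta(x),\qquad c=e(1+A)a.$$

If $|x|\ge y$, then
$$(\gamma_0\zeta^2-b(x))F'(x)\ge(a\zeta^2+a^{-1})e^x\ge\zeta e^x,$$
which suffices. If $|x|<y$, then $b(x)F'(x)\le eAa$, and the term $\zeta e^x$ is controlled as follows.

- If $\zeta\le a$, it is at most $ea$.
- If $\zeta\ge1/a$, it is at most $\gamma_0\zeta^2F'(x)$.
- If $a<\zeta<1/a$, then $x-\zeta^2z\le-2y$ for all $z\ge z_1$. By (5.8), the integral term is at least $e/a\ge\zeta e^x$.

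Lemma 5.2 gives $V\le Ca$, with $C$ depending only on $\gamma_0$.

In part (i), $\nu$ has infinite mass, so for every $a\in(0,1]$ some $z_1$ satisfies (5.8). Letting $a\to0$ and using (5.9) proves the assertion.

In part (ii), take $a$ small, $\delta=n_0a^2$ and $z_1=\delta z_0$. Then (5.8) holds and $K=6a^{-6}/(n_0z_0)$. Thus $V\le C'K^{-1/6}$, and (5.9) completes the proof. ∎
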